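# Nodewise Accuracy in Network Cost Minimization: A Sharp Threshold at Condition Number $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this article, we ask how many communication rounds are needed before every node of a network is close to its optimal decision. We consider unconstrained problems in which the Hessians of all node and link costs lie between $mI$ and $MI$, and we measure errors relative to the largest optimal decision. For every $u>0$, we determine up to a constant factor the smallest worst-case error achievable with $T$ rounds of unrestricted messages on networks with at most $e^{uT}$ links. A sharp threshold in $\kappa=M/m$ follows. For fixed accuracy and at most $N$ links, the optimal worst-case number of rounds is bounded if $\kappa<3+2\sqrt2$, is asymptotic to $\log N/\log\log N$ if $\kappa=3+2\sqrt2$, and is asymptotic to an explicit multiple of $\log N$ otherwise. The exact threshold is also found for every maximum degree $C\ge3$. A splitting method with vector messages and exact local minimizations is asymptotically within a factor of three of the optimum. Finally, for quadratic costs and fixed $\kappa$, the unit-step distributed Newton's method of Cao and Liu is order-optimal. Above the threshold, however, it can inflate the error of a single node by a power of $N$, whose exponent we determine.**

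***Index Terms*—Decay of sensitivity, decentralized optimization, lower bounds, network cost minimization, Newton's method, round complexity.**

## I. Introduction

In network cost minimization, each node chooses its own decision vector, and costs are attached to both nodes and links. The formulation covers multitask estimation [4] and resource allocation under interference. Since each node implements only its own decision, a useful guarantee should apply to each node separately.

Convergence analyses for this problem usually concern the network as a whole. Cao and Liu develop a linearized ADMM [2] and, extending the network Newton algorithm [3], a distributed Newton's method [1]. For the latter they prove linear convergence of the total cost when all node and link costs are smooth and strongly convex. Communication bounds for quadratic link penalties are given in [5], and message-passing decompositions are studied in [6]. To control the worst node through an aggregate bound, one has to run a number of extra rounds that is logarithmic in the network size.

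A second line of work shows that the influence of one node on another decays exponentially with their distance. It originates in decay estimates for inverse matrices [7] and has been developed for constrained and online network problems in [8]–[11]. These estimates must be summed over all distant nodes, so they give size-independent guarantees only when neighborhoods grow slowly relative to the decay. Diagonal dominance, as used in [12], avoids this summation but restricts the strength of the coupling. Andoni, Krauthgamer, and Pogrow [13] study linear systems under the error criterion used here. They exhibit sparse, well-conditioned, positive definite systems in which estimating one coordinate requires polynomially many probes.

These results do not say, for the costs of [1], when the extra rounds are necessary or how many are needed. We answer both questions. The main results, which assume the Hessian bounds of [1] unless stated otherwise, are as follows.

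1) We find the exact worst-case tradeoff between the growth of a network and the decay of influence (Theorems 1 and 2). The Euclidean estimate and the diagonal dominance estimate are the two extreme tangents of this curve. Both are exponentially loose at every intermediate growth rate.
2) We determine the optimal worst-case number of rounds below, at, and above $\kappa=3+2\sqrt2$ (Theorem 3). For bounded degrees, we find the exact threshold even when the link costs are merely convex (Theorem 4). The lower bounds allow messages of any size.
3) We show that vector messages lose asymptotically at most a factor of three (Theorem 5). For quadratic costs, we prove that the unit-step method of [1] is order-optimal at fixed $\kappa$, and we find the exponent of its worst-case overshoot (Theorems 6 and 7).

Several ingredients are borrowed. The boundedness below the threshold is essentially a diagonal dominance statement. Our main estimate combines the exponential weights of Combes and Thomas [14] with the multiplier $\|x\|^{s-2}x$ from the $L^s$ theory of elliptic equations [15], and Theorem 7 is a network analogue of the integrability exponent of Meyers [16]. Layered networks with unbalanced degrees also underlie the lower bounds in [17]. To our knowledge, the tradeoff curve, its sharpness, and the resulting round counts and overshoot exponent are new.

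Section II states the problem and the algorithms, and Section III presents the analysis. Section IV evaluates the formulas, Section V discusses complexity, and Section VI concludes the article.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. For a vector with one block $x_i$ per node, $\|x\|_\infty=\max_i\|x_i\|$, and the same symbol denotes the induced matrix norm. For a link $e=\{i,j\}$, we write $x_e=(x_i,x_j)$. A vector $V_e$ attached to $e$ has blocks $V_{e,i}$ and $V_{e,j}$. The set of nodes within distance $T$ of node $o$ is $\mathcal B_T(o)$. Logarithms are natural.

## II. Problem Formulation and Algorithm Development

### A. Problem Formulation

Consider a simple undirected network without isolated nodes and with at most $N$ links. Node $i$ has neighbors $\Omega_i$, degree $d_i$, and decision $x_i\in\mathbb R^p$, where $p\ge1$ is arbitrary. The problem of [1] is to minimize

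$$F(x)=\sum_i f_i(x_i)+\sum_i\sum_{j\in\Omega_i}g_{ij}(x_i,x_j).\tag{1}$$

*Assumption 1:* All $f_i$ and $g_{ij}$ are twice continuously differentiable, with Hessians between $mI$ and $MI$, where $0<m<M$.

Let $x^*$ be the minimizer. For $e=\{i,j\}$, put $g_e(x_e)=g_{ij}(x_i,x_j)+g_{ji}(x_j,x_i)$. Define

$$\kappa=\frac Mm,\qquad \lambda=\frac{\kappa+1}{\kappa-1},\qquad \tau=\sqrt{\lambda^2-1}=\frac{2\sqrt\kappa}{\kappa-1},\qquad \beta_0=\operatorname{arsinh}\tau .$$

Then $e^{-\beta_0}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $\tau>1$ exactly when $\kappa<3+2\sqrt2$.

Initially, each node knows $m$, $M$, the network, its own cost, and the costs of its links. In one round, neighbors exchange arbitrary messages. As in [13], an output $\hat x$ has *nodewise error* at most $\varepsilon$ if

$$\|\hat x-x^*\|_\infty\le\varepsilon\|x^*\|_\infty.\tag{2}$$

The initial guess $0$ thus achieves $\varepsilon=1$. Let $\mathcal E(T,N)$ be the smallest error that a $T$-round algorithm can guarantee on all networks with at most $N$ links under Assumption 1. Let $T^*(N,\varepsilon)$ be the smallest number of rounds in which error $\varepsilon$ can be guaranteed.

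### B. Algorithm Development

We analyze three algorithms. The first is the usual truncation to a neighborhood [8], [9], [11].

> **Algorithm 1: Neighborhood Method at Node $o$.**
> 1. In $T$ rounds, collect the costs of the nodes in $\mathcal B_T(o)$ and of their links.
> 2. Minimize $F$ with all decisions outside $\mathcal B_T(o)$ fixed at $0$, and output block $o$.

The second is Peaceman–Rachford splitting [18] between nodes and links. We use the parameter $c=2\sqrt{mM}$, which is tuned for Euclidean contraction as in [19].

> **Algorithm 2: Node–Link Splitting at Node $i$.**
> Initialize $a_{0,e}=\nabla g_e(0)$ for every link $e\ni i$. For $t=1,2,\dots$:
> 1. For every $e\ni i$, compute $z_{t,e}=\arg\min_z\{g_e(z)+\frac c2\|z\|^2-\langle a_{t-1,e},z\rangle\}$ and $b_{t,e}=2cz_{t,e}-a_{t-1,e}$.
> 2. Compute $x_{t,i}=\arg\min_x\{f_i(x)+\sum_{e\ni i}(\frac c2\|x\|^2-\langle b_{t,e,i},x\rangle)\}$.
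> 3. Send $a_{t,e,i}=2cx_{t,i}-b_{t,e,i}$ over every $e\ni i$.

The third is the distributed Newton's method (DNM) of [1]. With $G_e=\nabla^2g_e$, it splits the Hessian of $F$ as $H=D-B$, where $D$ is block diagonal and

$$D_{ii}=\nabla^2f_i+2\sum_{e\ni i}G_{e,ii},\qquad B_{ii}=\sum_{e\ni i}G_{e,ii},\qquad B_{ij}=-G_{e,ij}\quad(e=\{i,j\}).$$

Put $J=D^{-1}B$. A unit step of order $K$ takes $K+1$ rounds and reads $x_{t+1}=x_t-\sum_{k=0}^KJ^kD^{-1}\nabla F(x_t)$. We start from $x_0=0$. For quadratic costs, the error after $k=(K+1)t$ rounds is then $-J^kx^*$.

## III. Convergence Analysis

All proofs are given in the Appendix. Rescaling the costs changes neither $x^*$ nor the decisions computed above. Hence we assume $M-m=1$, so that $\lambda-1=2m$ and $\lambda+1=2M$.

### A. The Decay of Influence

For two points $x$ and $x'$, let $X=x-x'$ and $V_e=\nabla g_e(x_e)-\nabla g_e(x'_e)$. Integrating the Hessian along the segment gives

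$$\|V_e-\lambda X_e\|\le\|X_e\|.\tag{3}$$

The results are expressed through the function

$$\psi(u)=\frac u2-\operatorname{arsinh}\Big(\tau\cosh\frac u2\Big),\qquad u\ge0.\tag{4}$$

Its derivative is $\frac12\big(1-\tau S/\sqrt{\lambda^2+\tau^2S^2}\big)$ with $S=\sinh(u/2)$, which decreases strictly from $1/2$ to $0$. Thus $\psi$ is strictly concave and increases from $-\beta_0$ to $-\log\tau$. Moreover, $\psi(u)<0$ exactly when $\tanh(u/2)<\tau$.

For $s\ge2$ and $\beta\ge0$, define

$$\sigma(s,\beta)=\sup_{v\ge0}\frac{\sinh\big((\frac12-\frac1s)v+\beta\big)}{\cosh(v/2)}.$$

The constant $\sigma(s,0)$ also occurs in the study of the numerical index of $\ell_s^2$ [20].

We call $(s,\beta)$ *admissible* if $\sigma(s,\beta)\le\tau$. Equivalently, the line $v/s-\beta$ lies above $\psi(v)$ for all $v\ge0$. In particular, if $\psi(u)\le0$, the tangent at $u$ gives the admissible pair

$$1/s=\psi'(u),\qquad \beta=u\psi'(u)-\psi(u).\tag{5}$$

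*Lemma 1:* Let $X_e$ and $V_e$ have blocks in any Euclidean space and satisfy (3). Let $s\ge2$, and let $\omega_i,\omega_j>0$ satisfy $|\log(\omega_i/\omega_j)|\le\beta$. Put $w_k=\omega_k^s\|X_k\|^{s-2}$ and $y_k=w_k\|X_k\|^2$, with $0^0=1$. Then

$$w_i\langle V_{e,i},X_i\rangle+w_j\langle V_{e,j},X_j\rangle\ge\Big(\lambda-\sqrt{1+\sigma(s,\beta)^2}\Big)(y_i+y_j).\tag{6}$$

For an admissible pair, the right side is nonnegative. Summing over links gives our first main result.

*Theorem 1:* Let Assumption 1 hold, and let $N_T$ links leave $\mathcal B_T(o)$. Suppose that $\nabla F(x)$ and $\nabla F(x')$ agree on $\mathcal B_T(o)$, and that $\|x_j-x_j'\|\le R$ at distance $T+1$ from $o$. Then, for every admissible pair,

$$\|x_o-x_o'\|\le\kappa N_T^{1/s}e^{-\beta T}R.\tag{7}$$

In particular, if $N_T\le e^{uT}$ and $\psi(u)\le0$, then $\|x_o-x'_o\|\le\kappa e^{T\psi(u)}R$.

*Remark 1:* The tangent at $u=0$ gives the order $\sqrt{N_T}\,e^{-\beta_0T}$, which is what the argument of [7] yields for the degree-scaled Hessian. For $\tau>1$, the limit $u\to\infty$ gives the diagonal dominance rate $\tau^{-T}$. By strict concavity, $\psi(u)$ lies strictly below both exponents for $0<u<\infty$.

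The next lemma shows that no further improvement of the exponent is possible.

*Lemma 2:* For every $u>0$ and integer $T\ge0$, there is a network with at most $5(1-e^{-u})^{-3}e^{u(T+1)}$ links, all of whose nodes lie within distance $T+1$ of a node $o$. It carries homogeneous quadratic costs satisfying Assumption 1 and a vector $\bar x$ with the following properties.

1) At distance $t$ from $o$, we have $\|\bar x_i\|=e^{(T+1-t)\psi(u)}$.
2) The block $[\nabla F(\bar x)]_i$ vanishes on $\mathcal B_T(o)$ and has norm at most $3Md_i$ elsewhere.
3) If $\psi(u)\le0$, every $T$-round algorithm has error at least $e^{(T+1)\psi(u)}$ after suitable linear terms are added to the node costs.

### B. The Optimal Number of Rounds

*Theorem 2:* For fixed $\kappa>1$ and $u>0$, as $T\to\infty$,

$$\mathcal E(T,e^{uT})=\Theta\big(\min\{1,e^{T\psi(u)}\}\big).\tag{8}$$

*Theorem 3:* Fix $\kappa>1$ and $\varepsilon\in(0,1)$.

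1) If $\kappa<3+2\sqrt2$, then
$$\frac{\log(1/\varepsilon)}{\log\tau}-1\le\sup_NT^*(N,\varepsilon)\le\Big\lceil\frac{\log(\kappa/\varepsilon)}{\log\tau}\Big\rceil .$$
2) If $\kappa=3+2\sqrt2$, then, as $N\to\infty$,
$$T^*(N,\varepsilon)=(1+o(1))\frac{\log N}{\log\log N}.$$
3) If $\kappa>3+2\sqrt2$, then, as $N\to\infty$,
$$T^*(N,\varepsilon)=\frac{\log N}{u_0}+O(1),\qquad u_0=\log\frac{1+\tau}{1-\tau}.$$

Algorithm 1 attains all three upper bounds.

The networks of Lemma 2 have large degrees. A degree bound moves the threshold, and it allows us to drop the strong convexity of the link costs.

*Theorem 4:* Consider networks of maximum degree at most $C$, where $C\ge3$. In place of Assumption 1, let the costs be twice continuously differentiable with $\nabla^2f_i\succeq\mu I$ and $\ell_1I\preceq\nabla^2g_e\preceq\ell_2I$, where $\mu>0$ and $0\le\ell_1<\ell_2$. If

$$C(\ell_1+\ell_2)+2\mu>(\ell_2-\ell_1)\sqrt{C^2+(C-2)^2},\tag{9}$$

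then $O(\log(2/\varepsilon))$ rounds suffice, independently of $N$. Otherwise, the optimal worst-case number of rounds is $\Theta(\log N)$ for every fixed $\varepsilon\in(0,1)$. Under Assumption 1, the same dichotomy holds, and (9) reads

$$\kappa<\kappa_C:=\frac{\sqrt{C^2+(C-2)^2}+C+1}{\sqrt{C^2+(C-2)^2}-C}.$$

### C. Methods With Vector Messages

Write $\beta_s=\operatorname{arsinh}\sigma(s,0)$ for $s\ge2$, and let $\|X\|_{s,d}=(\sum_id_i\|X_i\|^s)^{1/s}$. Note that

$$\|X\|_\infty\le\|X\|_{s,d}\le(2N)^{1/s}\|X\|_\infty.\tag{10}$$

*Lemma 3:* Let vectors with blocks in any Euclidean space satisfy (3) on every link, with some $\lambda'>\cosh\beta_s$ in place of $\lambda$. Suppose that $\sum_{e\ni i}\langle V_{e,i},X_i\rangle\le d_i\xi_i\|X_i\|$ at every node, where $\xi_i\ge0$. Then

$$\|X\|_{s,d}\le\frac{\|\xi\|_{s,d}}{\lambda'-\cosh\beta_s}.$$

*Lemma 4:* Every admissible pair satisfies

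$$\beta_0-\beta_s\ge\frac\beta3,\qquad \lambda-\cosh\beta_s\ge\frac{2m\beta}{3\beta_0}.$$

Because Lemma 3 is independent of dimension, it can be applied to whole trajectories. We weight these exponentially in time, as in small-gain analyses [21].

*Theorem 5:* Under Assumption 1, for every $s\ge2$ and $t\ge1$, Algorithm 2 satisfies

$$\|x_t-x^*\|_\infty\le8\sqrt\kappa\,t^2(2N)^{1/s}e^{-(\beta_0-\beta_s)t}\|x^*\|_\infty.\tag{11}$$

Consequently, it needs at most $3+o(1)$ times the optimal number of rounds in each case of Theorem 3. In case 1, the comparison is with $\sup_NT^*$ as $\varepsilon\to0$. In cases 2 and 3, it is with $T^*$ as $N\to\infty$.

*Theorem 6:* Let the costs be quadratic and satisfy Assumption 1, and put $c_\kappa=15\kappa\beta_0$. For every admissible pair with $\beta>0$,

$$\|J^k\|_\infty\le\frac{c_\kappa}{\beta}(2N)^{1/s}e^{-\beta k/c_\kappa}.\tag{12}$$

Hence, for fixed $\kappa$, $K$, and $\varepsilon$, the unit-step DNM needs $O(1)$, $O(\log N/\log\log N)$, and $O(\log N)$ rounds in the three cases of Theorem 3.

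For quadratic costs, the unit-step DNM never increases the total cost. Indeed, $J$ is self-adjoint in the $H$ inner product and has spectrum in $[0,1)$ [1, Lemma 2]. An individual node can nevertheless fare badly.

*Theorem 7:* Fix $\kappa$ and $K$. Over all networks with at most $N$ links and all costs satisfying Assumption 1, consider the suprema of the following two quantities.

1) The ratio of $\|x-x^*\|_\infty$ to the largest local residual $\max_i\|[\nabla F(x)]_i\|/(md_i)$, for $x\ne x^*$.
2) For quadratic costs, the largest nodewise error along the iterates of the unit-step DNM.

If $\kappa<3+2\sqrt2$, both are bounded independently of $N$. If $\kappa>3+2\sqrt2$, both equal $N^{\gamma+o(1)}$, where

$$\gamma=\max_{u>0}\frac{\psi(u)}u\in\Big(0,\frac12\Big).$$

*Remark 2:* Above the threshold, a stopping rule that requires every local residual to be small must therefore use a tolerance that shrinks polynomially with $N$.

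## IV. Numerical Examples

The values below are evaluations of the formulas, not simulations. The second column is the coefficient of $\log N$ in Theorem 3, and the third is the coefficient given by the Euclidean estimate.

| $\kappa$ | Optimal, $1/u_0$ | Euclidean, $1/(2\beta_0)$ | Exponent $\gamma$ |
|---|---|---|---|
| 6 | 0.22 | 0.58 | 0.003 |
| 9 | 0.51 | 0.72 | 0.06 |
| 100 | 2.44 | 2.49 | 0.35 |

For $\kappa=9$, the optimal number of rounds is $\log_7N+O(1)$, whereas the Euclidean estimate gives $\log_4N+O(1)$. The ratio of the two coefficients tends to one as $\kappa\to\infty$. By (11) with $s=2$, Algorithm 2 then approaches the optimal coefficient.

The bounded-degree thresholds are $\kappa_3\approx44.1$, $\kappa_4\approx20.1$, and $\kappa_{10}\approx8.5$. They tend to $3+2\sqrt2\approx5.83$ as $C\to\infty$.

## V. Communication and Computational Complexity

### A. Communication Complexity

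Algorithm 1 transmits descriptions of cost functions and serves mainly as a benchmark. In each round, Algorithm 2 sends one $p$-dimensional vector in each direction of every link, and the DNM broadcasts one such vector per node. Neither iteration uses $N$ or the topology beyond a node's own links. The lower bounds remain valid when all nodes know the network and every Hessian, since only the sign of some linear terms is hidden.

### B. Computational Complexity

In one iteration of Algorithm 2, node $i$ solves $d_i$ problems of dimension $2p$ and one of dimension $p$. Each has condition number at most $\sqrt\kappa$, and our analysis assumes that they are solved exactly. For quadratic costs, they are linear systems whose matrices can be factorized once.

## VI. Conclusion

For smooth and strongly convex node and link costs, the single function $\psi$ determines the optimal worst-case nodewise error, a threshold at $\kappa=3+2\sqrt2$, and the overshoot exponent of the DNM. The results on the DNM are limited to quadratic costs and unit steps, and its nodewise behavior on general costs remains open. We also do not know whether vector messages can remove the factor of three in Theorem 5.

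## Appendix

Throughout, $r_i=\|X_i\|$.

### A. Proof of Lemma 1

By (3) and the Cauchy–Schwarz inequality, the left side of (6) is at least $\lambda(y_i+y_j)-\sqrt Q$, where

$$Q=(r_i^2+r_j^2)(w_i^2r_i^2+w_j^2r_j^2)=(y_i+y_j)^2+(w_i-w_j)^2r_i^2r_j^2.$$

This proves (6) if $r_ir_j=0$. Otherwise, let $v=|\log(y_i/y_j)|$. Since $w_k=\omega_k^2y_k^{1-2/s}$, we have $\frac12|\log(w_i/w_j)|\le(\frac12-\frac1s)v+\beta$. Using $r_k^2=y_k/w_k$, we obtain

$$\frac{|w_i-w_j|r_ir_j}{y_i+y_j}=\frac{\sinh\big(\frac12|\log(w_i/w_j)|\big)}{\cosh(v/2)}\le\sigma(s,\beta).\qquad\blacksquare$$

### B. Proof of Theorem 1

Equality of the gradients and strong convexity of $f_i$ give

$$mr_i^2+\sum_{e\ni i}\langle V_{e,i},X_i\rangle\le0,\qquad i\in\mathcal B_T(o).\tag{13}$$

Take $\omega_i=e^{-\beta\operatorname{dist}(o,i)}$, multiply (13) by $w_i$, and sum over the ball. By Lemma 1, every link inside the ball contributes a nonnegative amount.

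For a link from $i$ in the ball to $j$ outside it, (3) gives

$$\langle V_{e,i},X_i\rangle\ge\lambda r_i^2-r_i(r_i+r_j)\ge r_i\big((\lambda-1)r_i-R\big).$$

The last expression is negative only if $r_i<R/(\lambda-1)$. Such a link therefore contributes at least $-e^{-s\beta T}R^s(\lambda-1)^{1-s}$.

Among the nonnegative node terms, we keep only that of $o$. This yields $mr_o^s\le N_Te^{-s\beta T}R^s(\lambda-1)^{1-s}$, so

$$r_o\le\frac{N_T^{1/s}e^{-\beta T}R}{\min\{m,\lambda-1\}}.\tag{14}$$

Since $\min\{m,\lambda-1\}=m=1/(\kappa-1)$, (7) follows. The last claim follows by choosing (5). $\blacksquare$

### C. Proof of Lemma 2

It suffices to treat $p=1$, since further coordinates can be given decoupled quadratic costs.

Put $q=e^{\psi(u)}$. By (4), $e^u-q^2=\tau q(1+e^u)>0$. Define

$$\chi=\lambda\frac{e^u-q^2}{e^{2u}+q^2},\qquad\phi=e^u\chi.$$

We use the identity $(1+q^2)(e^{2u}+q^2)=(e^u-q^2)^2+q^2(1+e^u)^2$, whose right side equals $\lambda^2q^2(1+e^u)^2$. Expanding the squares gives

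$$q^2(\lambda+\chi)^2+(\lambda-\phi)^2=\frac{\lambda^2q^2(1+e^u)^2}{e^{2u}+q^2}=1+q^2.\tag{15}$$

Because $\lambda+\chi\ge1$, this implies $|\lambda-\phi|\le1$. Thus $2m\le\phi\le2M$.

*The network.* Let $n_{-1}=0$, $n_0=1$, and $n_{t+1}=\lceil e^u(n_{t-1}+\frac12)\rceil$. Form layers $0,\dots,T+1$ of sizes $n_t$, and join all pairs of nodes in consecutive layers. Layer $0$ is the node $o$.

With $A=\frac32(1-e^{-u})^{-1}$, we have $n_{t+1}+A\le e^u(n_{t-1}+A)$. Hence $n_{2k-1}\le Ae^{uk}$ and $n_{2k}\le2Ae^{uk}$, so $n_tn_{t+1}\le2A^2e^{u(t+1)}$. Summing over $0\le t\le T$ gives the stated number of links.

*The costs.* Put $\chi_t=(m+n_{t-1}\phi)/n_{t+1}$. Since $m\le\phi/2$, we have $0<\chi_t\le\chi$. By (15), the vectors $a=(q,1)$ and $b=(-\chi_tq,\phi)$ satisfy $\|b-\lambda a\|\le\|a\|$. A suitable multiple of a reflection maps $a$ to $b-\lambda a$. Consequently, there is a symmetric matrix $G_t$ with $G_ta=b$ and $\|G_t-\lambda I\|\le1$.

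On every link from layer $t$ to layer $t+1$, let $g_e(x_e)=\frac12x_e^{\mathsf T}G_tx_e$, with the endpoint in layer $t$ listed first. Divide this cost equally between $g_{ij}$ and $g_{ji}$, and let $f_i(x)=mx^2/2$. Assumption 1 holds.

Set $\bar x_i=q^{T+1-t}$ in layer $t$. For $t\le T$, the gradient in layer $t$ is

$$\bar x_i(m+n_{t-1}\phi-n_{t+1}\chi_t)=0.$$

In the last layer, it equals $h_j=m+n_T\phi\le3Md_j$. This proves 1) and 2).

*The lower bound.* Add $\mp h_jx_j$ to the node costs of the last layer. The two resulting problems have minimizers $\pm\bar x$, and $\|\bar x\|_\infty=1$ when $q\le1$. Node $o$ receives the same information in both problems during $T$ rounds. In one of them, its error is therefore at least $q^{T+1}$. $\blacksquare$

### D. Proofs of Theorems 2 and 3

Apply Theorem 1 to $x^*$ and the truncated minimizer in Algorithm 1. For every admissible pair, that algorithm has error at most

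$$\kappa N^{1/s}e^{-\beta T}.\tag{16}$$

*Theorem 2.* The upper bound follows from (16) and (5) if $\psi(u)\le0$, and from the output $0$ otherwise.

For the lower bound, let $\bar u=u$ if $\psi(u)\le0$. Otherwise, let $\bar u$ be the zero of $\psi$. Apply Lemma 2 at $\bar u-A/T$, where $A$ is a constant. If $A$ is large enough, the network has at most $e^{uT}$ links for all large $T$. Since $\psi'\le1/2$, the error is at least $e^{(T+1)\psi(\bar u)-A}$.

*Theorem 3, case 1.* The pair $(s,\log\tau)$ is admissible for every $s\ge2$. Letting $s\to\infty$ in (16) gives error at most $\kappa\tau^{-T}$. Letting $u\to\infty$ in Lemma 2 shows that no bound smaller than $\tau^{-(T+1)}$ holds for all $N$.

*Case 2.* Here $\tau=1$. The inequalities $y\le\sqrt{1+y^2}\le y+1/(2y)$, applied to $y=\cosh(u/2)$, give

$$1+e^{-u}\le e^{-\psi(u)}\le1+2e^{-u}.$$

Put $L=\log N$ and fix $\delta\in(0,1)$. Take the tangent (5) at $u=(\log L)/(1+\delta)$. For real $T\ge(1+\delta)L/\log L$, we have $N\le e^{uT}$, and therefore

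$$\beta\ge\tfrac12L^{-1/(1+\delta)},\qquad N^{1/s}e^{-\beta T}\le\exp\big(-\tfrac12TL^{-1/(1+\delta)}\big).\tag{17}$$

The last expression tends to zero faster than every power of $L$. This proves the upper bound.

For the lower bound, apply Lemma 2 with $u=\log L$ and $T=\lfloor(1-\delta)L/\log L\rfloor$. The network has $O(LN^{1-\delta})$ links, which is at most $N$ for large $N$. The error is at least $e^{-2(T+1)/L}$, which tends to one.

*Case 3.* We have $\psi(u_0)=0$, so the tangent at $u_0$ has $\beta=u_0/s$. Thus (16) equals $\kappa e^{(\log N-u_0T)/s}$, which gives the upper bound. Lemma 2 at $u_0$ forces error at least one using $O(e^{u_0T})$ links, which gives the lower bound. $\blacksquare$

### E. Proof of Theorem 4

Rescale so that $\ell_2-\ell_1=2$. Then (3) holds with $\lambda=(\ell_1+\ell_2)/2\ge1$. With $\lambda_C=\lambda+\mu/C$, condition (9) becomes

$$\sqrt{\lambda_C^2-1}>\frac{C-2}{C}=\tanh\frac u2,\qquad u=\log(C-1).\tag{18}$$

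For $\theta\in(0,1)$, replace $V_e$ by $V_e+(\theta\mu/C)X_e$. Then (3) holds with $\lambda'=\lambda+\theta\mu/C>1$, and (13) holds with $(1-\theta)\mu$ in place of $m$. The derivation of (14) used only (3) and (13). It therefore applies with these parameters, where $\psi$ is now defined from $\sqrt{\lambda'^2-1}$.

The tangent at zero shows that $O(\log N)$ rounds always suffice for fixed $\varepsilon$. If (18) holds, choose $\theta$ close enough to one that $\psi(u)<0$. Since $N_T\le Ce^{uT}$, the error of Algorithm 1 is then $O(e^{T\psi(u)})$.

Now suppose that (18) fails. Put

$$\chi=\frac{(C-2)\lambda_C}{1+(C-1)^2}+\frac\mu C,\qquad\phi=(C-1)\chi-\mu.$$

Direct substitution gives

$$(\lambda+\chi)^2+(\lambda-\phi)^2=\frac{C^2\lambda_C^2}{1+(C-1)^2}\le2.$$

As before, $|\lambda-\phi|\le1$. Hence $\phi\ge0$ and $\chi_0:=\mu/(C-1)\le\chi$.

Take the complete $(C-1)$-ary tree of depth $T+1$, with node costs $\mu x^2/2$. As in Appendix C, choose link Hessians that map $(1,1)$ to $(-\chi,\phi)$, with the parent listed first. On the links at the root, use $\chi_0$ in place of $\chi$. The gradient at the all-ones vector vanishes except at the leaves. The sign argument of Appendix C now forces error at least one with $O((C-1)^T)$ links.

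For $(\mu,\ell_1,\ell_2)=(m,2m,2M)$, this tree satisfies Assumption 1, and (9) rearranges to $\kappa<\kappa_C$. $\blacksquare$

### F. Proofs of Lemmas 3 and 4

*Lemma 3.* Multiply the node inequalities by $r_i^{s-2}$ and sum. Lemma 1, with $\omega_i=1$ and $\lambda'$ in place of $\lambda$, gives

$$(\lambda'-\cosh\beta_s)\sum_id_ir_i^s\le\sum_id_i\xi_ir_i^{s-1}.$$

Hölder's inequality completes the proof.

*Lemma 4.* For $s=2$, admissibility gives $\beta\le\beta_0$, while $\sigma(2,0)=0$. Thus the first inequality holds in this case.

Otherwise, put $k=1-2/s\in(0,1)$ and $\sigma=\sigma(s,0)$. Let $a>0$ maximize $\sinh(ka)/\cosh a$, so that $\tanh a\tanh(ka)=k$. Define $P=\cosh(ka)/\cosh a$, and note that $P^2=\sigma^2+\cosh^{-2}a$. We claim that $9P^2\ge1+\sigma^2$.

The claim is immediate if $\cosh a\le2$. Suppose that $\cosh a>2$. If $k<1/2$, concavity gives $\tanh(ka)\ge2k\tanh(a/2)$, and hence

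$$1\ge2\tanh a\tanh(a/2)=2(1-1/\cosh a)>1,$$

a contradiction. So $k\ge1/2$. Evaluating the maximized function at $\operatorname{arcosh}2$ gives $\sigma\ge1/\sqrt8$, which proves the claim.

Admissibility at $v=2a$, together with $\sinh\beta\ge3\sinh(\beta/3)$, now gives

$$\sinh\beta_0\ge\sigma\cosh\beta+P\sinh\beta\ge\sinh(\beta_s+\beta/3).$$

This is the first inequality. The second follows from the convexity bound

$$\cosh\beta_0-\cosh\beta_s\ge(\beta_0-\beta_s)\frac{\cosh\beta_0-1}{\beta_0},$$

since $\cosh\beta_0-1=2m$. $\blacksquare$

### G. Proof of Theorem 5

The iteration has the fixed point

$$z_e=x_e^*,\qquad a_e=cx_e^*+\nabla g_e(x_e^*),\qquad b_e=cx_e^*-\nabla g_e(x_e^*).$$

Let tildes denote deviations from it.

In step 1, we have $\tilde a_{k-1,e}=(cI+G)\tilde z_{k,e}$ and $\tilde b_{k,e}=(cI-G)\tilde z_{k,e}$, where $G$ is an average of Hessians of $g_e$. Its spectrum lies in $[2m,2M]$, so

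$$\|\tilde b_{k,e}\|\le e^{-\beta_0}\|\tilde a_{k-1,e}\|.\tag{19}$$

Put $\nu_{k,e}=\tilde x_{k,e}-\tilde b_{k,e}/c$. Then $\tilde b_{k,e}=c(\tilde x_{k,e}-\nu_{k,e})$ and $\tilde a_{k,e}=c(\tilde x_{k,e}+\nu_{k,e})$ for $k\ge1$. Step 2 and convexity of $f_i$ give

$$\sum_{e\ni i}\langle\nu_{k,e,i},\tilde x_{k,i}\rangle\le0.\tag{20}$$

Fix $t$, and let $\alpha=\beta_s+1/t$. Stack the vectors $e^{(\beta_0-\alpha)k}\tilde x_{k,i}$ for $1\le k\le t$ into $X_i$. Stack the vectors $\nu_{k,e}$ into $W_e$ with the same weights. Squaring (19) and summing with these weights gives

$$\|X_e-W_e\|^2\le e^{-2\alpha}\big(\|X_e+W_e\|^2+\|\tilde a_{0,e}\|^2/c^2\big).$$

Multiplying by $\frac12e^\alpha\sinh\alpha$ and completing the square, we obtain

$$\|(\sinh\alpha)W_e-(\cosh\alpha)X_e\|^2\le\|X_e\|^2+\|\tilde a_{0,e}\|^2/(4c^2).$$

The initialization satisfies $\|\tilde a_{0,e}\|\le\sqrt2(c+2M)\|x^*\|_\infty$, so $\|\tilde a_{0,e}\|/(2c)\le\xi:=\sqrt{2\kappa}\|x^*\|_\infty$. We can therefore write $(\sinh\alpha)W_e=V_e+E_e$, where $\|E_e\|\le\xi$ and $V_e$ satisfies (3) with $\lambda'=\cosh\alpha$.

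By (20), Lemma 3 applies with $\xi_i=\xi$. Since $\cosh\alpha-\cosh\beta_s\ge1/(2t^2)$, it gives, together with (10),

$$\|X_i\|\le2t^2(2N)^{1/s}\xi.$$

Finally, $\|\tilde x_{t,i}\|\le e^{1-(\beta_0-\beta_s)t}\|X_i\|$ and $2\sqrt2\,e<8$. This proves (11).

By Lemma 4, the error is at most $8\sqrt\kappa\,t^2(2N)^{1/s}e^{-\beta t/3}$ for every admissible pair. This is (16) at $T=t/3$, up to a factor $O(t^2)$. With the pairs used in Appendix D, that factor costs only a lower-order number of rounds. In the critical case, this follows from (17). $\blacksquare$

### H. Proof of Theorem 6

We have $4md_iI\preceq D_{ii}\preceq5Md_iI$. Let $z$ be complex with $|z|\ge1$, and suppose that $(zI-J)X=h$. Put $\zeta=1/(2z-1)$, so that $|\zeta|\le1$. Multiplying block row $i$ by $\zeta D_{ii}$ gives

$$\frac{1+\zeta}2\nabla^2f_i\,X_i+\sum_{e=\{i,j\}}\big(G_{e,ii}X_i+\zeta G_{e,ij}X_j\big)=\zeta D_{ii}h_i.$$

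Multiply by the conjugate transpose $X_i^{\mathsf H}$ and take real parts. Since $\operatorname{Re}(1+\zeta)\ge0$,

$$\sum_{e=\{i,j\}}\big(X_i^{\mathsf H}G_{e,ii}X_i-|X_i^{\mathsf H}G_{e,ij}X_j|\big)\le5Md_i\|h_i\|r_i.\tag{21}$$

For each link, choose $|\omega|=1$ such that $\omega X_i^{\mathsf H}G_{e,ij}X_j$ is real and nonpositive. Set $U=\operatorname{diag}(I,\omega I)$ and $V_e=U^{\mathsf H}G_eUX_e$. Then (3) holds. At both endpoints, $\operatorname{Re}(X_i^{\mathsf H}V_{e,i})$ equals the corresponding summand of (21).

Identify $\mathbb C^p$ with $\mathbb R^{2p}$. Lemmas 3 and 4 give

$$\|X\|_{s,d}\le\Gamma\|h\|_{s,d},\qquad\Gamma=\frac{c_\kappa}{2\beta}.$$

Here $\Gamma>1$, because $\beta\le\beta_0$. Thus $zI-J$ is invertible for $|z|\ge1$, and its inverse has induced norm at most $\Gamma$. By a Neumann series, it remains invertible for $|z|\ge1-1/(2\Gamma)$, with inverse of norm at most $2\Gamma$.

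Cauchy's formula on the circle of that radius bounds the induced norm of $J^k$ by $2\Gamma e^{-k/(2\Gamma)}$. Together with (10), this proves (12).

The three round counts follow from the pair $(s,\log\tau)$ with $s\to\infty$, from (17) with $T=k/c_\kappa$, and from the pair $(2,\beta_0)$, respectively. $\blacksquare$

### I. Proof of Theorem 7

*Upper bounds.* Apply Lemma 3 to $X=x-x^*$ with $\xi_i=\|[\nabla F(x)]_i\|/d_i$. By Lemma 4, the first quantity is at most $\frac{3\beta_0}{2\beta}(2N)^{1/s}$ for every admissible pair with $\beta>0$. By (12), the second is at most $\frac{c_\kappa}\beta(2N)^{1/s}$.

If $\tau>1$, take $\beta=\log\tau$ and let $s\to\infty$. Both quantities are then bounded.

Let $\tau<1$. The function $\psi(u)/u$ is smaller than $1/2$ and is positive for $u>u_0$. It tends to $-\infty$ as $u\to0$ and to $0$ as $u\to\infty$. Hence its maximum $\gamma\in(0,1/2)$ is attained at some $u^*$.

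The lines $\gamma v$ and $v/2-\beta_0$ both lie above $\psi$, and so do their convex combinations. Thus

$$1/s=(1-\delta)\gamma+\delta/2,\qquad\beta=\delta\beta_0$$

defines an admissible pair for $0<\delta\le1$. Taking $\delta=1/\log N$ bounds both quantities by $O(N^\gamma\log N)$.

*Lower bounds.* Apply Lemma 2 at $u^*$, with the largest $T$ for which its bound on the number of links is at most $N$. Then $\|\bar x_o\|=\Omega(N^\gamma)$, the minimizer is $0$, and all local residuals at $\bar x$ are at most $3\kappa$. This proves the first lower bound.

For the second, note that $\|D^{-1}H\bar x\|_\infty\le\kappa$ and $\bar x=\sum_{k\ge0}J^kD^{-1}H\bar x$. Therefore

$$\sum_{k\ge0}\|J^k\|_\infty=\Omega(N^\gamma).$$

By (12) with the pair $(2,\beta_0)$, the terms beyond a constant multiple of $\log N$ sum to $O(1)$. Some $k$ consequently satisfies $\|J^k\|_\infty=\Omega(N^\gamma/\log N)$.

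The block bounds on $B$ and $D$ give $\|J\|_\infty\le\kappa$. Rounding $k$ down to a multiple of $K+1$ therefore loses at most a factor $\kappa^K$. Finally, choose linear terms in the node costs so that $x^*$ attains the induced norm. The corresponding DNM iterate has nodewise error $\Omega(N^\gamma/\log N)$. $\blacksquare$
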